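# Weight Decay Makes Bounded-Laplacian Losses Quasi-Polynomial, and No Better: Sharp Limits for Optimization and Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das and Dutta analyze weight-decayed Transformer training through two bounds on the data loss, $\|\nabla\mathcal L\|\le G$ and $|\Delta\mathcal L|\le K$. From these they claim a log-Sobolev constant at most $\lambda^{-1}+d\lambda^{-2}$ and global convergence in a number of steps logarithmic in $1/\varepsilon$. We determine what the two bounds can give. We construct losses satisfying them on which every randomized algorithm needs
$$\exp\Big(\Big(\frac{K^2}{12\pi\lambda^2}+o(1)\Big)\log^3\frac1\varepsilon\Big)$$
queries to find an $\varepsilon$-minimizer. We also give a dimension-free algorithm that attains this bound, including its constant. For Langevin mixing, we find the sharp weight-decay threshold $\kappa_dK\log(G^2/K)$, with $\kappa_d$ explicit in every dimension $d\ge2$. Neither claimed rate therefore follows from the two bounds. The guarantees that do follow have no dependence on dimension.

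**Index Terms.** Weight decay, Villani function, oracle complexity, Hessian trace, log-Sobolev inequality.

## I. Introduction

Villani's condition $s^{-1}\|\nabla\mathcal F\|^2-\Delta\mathcal F\to\infty$ gives Langevin dynamics a spectral gap without convexity [1]. It has been used to study shallow networks [2] and attention layers [3]. The condition involves the Hessian only through its trace, which can be estimated even in large models.

Das and Dutta [4] apply it to the Transformer objective
$$\mathcal F(\theta)=\mathcal L(\theta)+\tfrac\lambda2\|\theta\|^2,\qquad\theta\in\mathbb R^d,\quad\lambda>0.$$
The architecture enters their Theorems 1 and 2 only through smoothness and the bounds
$$\mathcal L\ge0,\qquad\|\nabla\mathcal L\|\le G,\qquad|\Delta\mathcal L|\le K.\tag{1}$$
Their convergence proof also invokes a Lipschitz gradient. We call a $C^\infty$ loss satisfying (1) *admissible*.

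*Problem Statement:* Every admissible loss gives a Villani function, but this fact supplies no rate. We ask:

> *What are the best optimization and mixing guarantees that weight decay provides for all admissible losses?*

*Prior Work and Challenges:* Smooth global optimization suffers from the curse of dimensionality, because a small well can be hidden in exponentially many places [5]. A trace bound alone leaves the problem exponentially hard. A well of fixed radius and depth $2\varepsilon$ has Laplacian $O(\varepsilon d)$, so the same argument gives $e^{\Omega(1/\varepsilon)}$ queries on the unit ball. General Langevin guarantees are exponential in $d$ [6], and the bounds for attention in [3] are exponential in $1/\varepsilon$. Trace-type curvature assumptions have also been studied in zeroth-order optimization [7], [8]. A bound on the signed trace, however, bounds no individual eigenvalue.

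For mixing, a bounded gradient already yields a dimension-free log-Sobolev inequality [9]. Theorem 1.4 of [10] gives the constant $\lambda^{-1}\exp(G^2/\lambda+4G/\sqrt\lambda)$, which is $O(1/\lambda)$ only when $\lambda\gtrsim G^2$. We know of no earlier sharp result that uses both bounds in (1) together with weight decay.

Several of our ingredients are classical. A bounded Laplacian allows a logarithmically large Hessian, and the sign of a harmonic quadratic is the source term in the planar example of Bahouri and Chemin [11]. Searching only the nonconvex directions goes back to Vavasis [12]. Counting near-optimal points is the usual way to analyze branch and bound [13]. Our log-Sobolev upper bound refines Miclo's smoothing argument [14, Lemma 2.1].

Our contributions are threefold:

1. We construct admissible losses that require $\exp\big((\frac{K^2}{12\pi\lambda^2}-o(1))\log^3\frac1\varepsilon\big)$ queries (Theorem 1).
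2. We match this bound, uniformly in the dimension and for every $\lambda>0$ (Theorem 2).
3. We show that the weight decay needed for a log-Sobolev constant $O(1/\lambda)$ is logarithmic in $G$, and we find the sharp coefficient (Theorem 3).

Sec. II collects the smoothing estimates and Sec. III builds the hard losses. Secs. IV and V treat optimization and mixing. Secs. VI and VII discuss scope and conclude.

## II. Theoretical Preliminaries

### A. Notation and Basic Operators

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\|\cdot\|_*$ for the nuclear norm. Closed balls are $\mathbb B(c,\rho)$. The letter $C$ denotes absolute constants, and $\Lambda=\log(1/\varepsilon)$.

For $Z\sim\mathcal N(0,I_d)$, put $P_tg(x)=\mathbb Eg(x+\sqrt tZ)$. A Gaussian change of measure and Cauchy–Schwarz give
$$\|P_tg(x)\|^2\le e^{\|x-c\|^2/t}P_t(\|g\|^2)(c).\tag{2}$$
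Bessel's inequality for Hermite polynomials gives
$$\|\nabla^kP_tg\|_F^2\le k!\,t^{-k}P_t(g^2).\tag{3}$$

### B. Oracle Model and Functional Inequalities

Fix $G,K,\lambda>0$. A query at $\theta$ returns $\mathcal L(\theta)$ and $\nabla\mathcal L(\theta)$. Let $Q_d(\varepsilon)$ be the least number of queries with which a randomized algorithm finds, for every admissible loss on $\mathbb R^d$, a point satisfying $\mathcal F\le\min\mathcal F+\varepsilon$ with probability at least $2/3$. Set $Q(\varepsilon)=\sup_dQ_d(\varepsilon)$.

For $\mu\propto e^{-\mathcal F}$, let $C_{\rm P}$ and $C_{\rm LS}$ be the best constants in
$$\operatorname{Var}_\mu g\le C_{\rm P}\int\|\nabla g\|^2d\mu,\qquad\operatorname{Ent}_\mu g^2\le2C_{\rm LS}\int\|\nabla g\|^2d\mu.$$

We use three published results.

- **Eigenvalue perturbation** [15]. For symmetric $A,A'$, the difference of their ordered eigenvalue vectors has $\ell^2$ norm at most $\|A-A'\|_F$ and $\ell^1$ norm at most $\|A-A'\|_*$.
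- **Normal approximation** [16]. If the $X_i$ are independent and centered with total variance $\sigma^2$, then $W_1(\sum X_i,\mathcal N(0,\sigma^2))\le C\sigma^{-2}\sum\mathbb E|X_i|^3$.
- **Bakry–Émery and Holley–Stroock** [17]. If $\nabla^2V\succeq mI\succ0$ and $\operatorname{osc}(\mathcal F-V)\le a$, then $C_{\rm P}\le C_{\rm LS}\le e^a/m$.

### C. The Hessian Across Scales

**Lemma 1 (Slow Drift).** *Let $\mathcal L$ be admissible, $H_t=\nabla^2P_t\mathcal L$, and $0<t\le T$. At every point:*

*(a) $|P_t\mathcal L-\mathcal L|\le Kt/2$ and $\|H_t\|_F\le G/\sqrt t$.*

*(b) $\|H_t-H_T\|_F\le K\log(T/t)$ and $\|\nabla H_t\|_F\le3K/\sqrt t$.*

*(c) $H_t-H_T=E'+E''$ for symmetric matrices satisfying*
$$\|E'\|_F\le\frac K{\sqrt\pi}\log\frac Tt,\qquad\|E''\|_*\le CK\log\frac Tt.$$

*Proof.* We have $\partial_\tau P_\tau\mathcal L=\frac12P_\tau\Delta\mathcal L$. This identity and (3), applied to the components of $\nabla\mathcal L$, give (a). For (b), differentiate the identity two or three times, apply (3) to $\Delta\mathcal L$, and integrate over $[t,T]$ or $[t,\infty)$ respectively. The third derivative vanishes as $\tau\to\infty$, again by (3) for $\nabla\mathcal L$.

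For a symmetric matrix $A$, Gaussian integration by parts gives
$$\langle A,H_t(x)-H_T(x)\rangle=-\frac12\int_t^T\mathbb E\big[(Z^\top AZ-\operatorname{tr}A)\,\Delta\mathcal L(x+\sqrt\tau Z)\big]\frac{d\tau}\tau.\tag{4}$$
The centered quadratic form has variance $2\|A\|_F^2$. Diagonalizing $A$ and applying normal approximation,
$$\mathbb E|Z^\top AZ-\operatorname{tr}A|\le\tfrac2{\sqrt\pi}\|A\|_F+C\|A\|.$$
Thus (4) is bounded by the support function of the compact convex set of sums $E'+E''$ allowed in (c). The separation theorem proves (c). ∎

## III. Methodology

Lemma 1 suggests the shape of a hard loss. Up to a term of small nuclear norm, the Hessian moves at Frobenius speed $K/\sqrt\pi$ per unit of $\log(1/t)$. Cancelling weight decay in $k$ directions requires a displacement $\lambda\sqrt k$. So about $\Lambda^2$ directions can be flattened, and each offers $e^{\Theta(\Lambda)}$ hiding places. We first show that this speed is attainable.

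### A. Switching On a Harmonic Quadratic

**Lemma 2 (Optimal Cutoff).** *For each $\gamma\in(0,1)$ there is $C_\gamma$ with the following property. Let $B$ be symmetric, invertible and traceless. Let $0<r<R$ and $b=\log(R^2/r^2)$, and suppose*
$$\|B\|_F\ge C_\gamma\|B\|,\qquad b\ge C_\gamma\log(\|B\|_F\|B^{-1}\|).$$
*Then there is a smooth $\zeta$ with values in $[0,1]$, equal to $1$ on $\mathbb B(0,r)$ and $0$ outside $\mathbb B(0,R)$, such that $w=\frac12\zeta\,x^\top Bx$ satisfies*
$$|\Delta w|\le(1+\gamma)\frac{\sqrt\pi\,\|B\|_F}b,\qquad\|\nabla^2w\|\le\|B\|+C_\gamma\frac{\|B\|_F}b.$$

*Proof.* By scaling, take $R=1$ and $\|B\|_F=1$. Implied constants depend only on $\gamma$.

*Stage 1: A scalar profile.* Since $\int_0^\infty ue^{-u^2/4}du=2$, there is a smooth odd $\varphi$, constant on $[1,\infty)$, with
$$|\varphi|\le2\sqrt\pi(1+\gamma/4),\qquad\int_0^\infty u\varphi(u)e^{-u^2/4}du=4\sqrt\pi.$$
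Define
$$p(z)=e^{z^2/4}\int_0^z\Big(1-\frac{u\varphi(u)}4\Big)e^{-u^2/4}du,\qquad g(z)=\int_0^z\frac{u-p(u)}{u^2}du.$$
The function $p$ is smooth and odd with $p'(0)=1$, so $g$ is smooth and even. The integral defining $p$ vanishes at $z=\infty$. Hence, for $z\ge1$,
$$p(z)=\frac{\varphi(1)}2-\int_0^\infty e^{-zv/2-v^2/4}dv.$$
It follows that $p$, $p'$ and $zp'$ are bounded, that $|g'|+|p/z|=O(1/(1+|z|))$, and that $g=\log(1+|z|)+O(1)$. Moreover, $z^2g'=z-p$ and $p'=1+zp/2-z\varphi/4$ give
$$4(zg)''+2p=\varphi.\tag{5}$$

*Stage 2: A substitute for $\log\|x\|^2$.* For $x\ne0$, put
$$q=x^\top Bx,\qquad s=\|Bx\|^2,\qquad z=q/s,\qquad\Theta=\log s+g(z).$$
Then $\Delta q=0$, $\Delta s=2$, $\|\nabla q\|^2=4s$ and $\|\nabla s\|\le2\|B\|\sqrt s$. By the chain rule, $M:=\nabla^2(q\Theta)-\Theta\nabla^2q$ equals
$$zg'\nabla^2q+p\nabla^2s+\frac{(zg)''\nabla q\nabla q^\top+p'(\nabla q\nabla s^\top+\nabla s\nabla q^\top)-zp'\nabla s\nabla s^\top}s.$$
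Thus $\|M\|=O(1)$, and (5) gives $\operatorname{tr}M=\varphi(z)+O(\|B\|)$. Also $\nabla\Theta=(g'\nabla q+(p/z)\nabla s)/s$, so $|q|\,\|\nabla\Theta\|^2=O(1)$.

We have $\Theta=\log(s+|q|)+O(1)$ and $\|B^{-1}\|^{-2}\|x\|^2\le s+|q|\le2\|x\|^2$. Therefore
$$\big|\Theta-\log\|x\|^2\big|\le b_0:=2\log\|B^{-1}\|+O(1).$$

*Stage 3: The cutoff.* For large $C_\gamma$, the ratio $b_0/b$ is small. Choose a smooth $\eta$ with values in $[0,1]$, equal to $1$ on $(-\infty,-b+b_0]$ and $0$ on $[-b_0,\infty)$, with $|\eta'|\le(1+\gamma/4)/b$ and $|\eta''|=O(b^{-2})$. Set $\zeta=\eta(\Theta)$ and $\zeta(0)=1$. Then
$$2\nabla^2w=2\eta B+\eta'M+\eta''q\,\nabla\Theta\nabla\Theta^\top.$$
Taking the trace and the operator norm proves both estimates for large $C_\gamma$. ∎

### B. A Bowl with a Large Flat Floor

Fix $\gamma\in(0,1)$ and an integer $m\ge1$. In the rest of this section $\varepsilon\to0$, and implied constants may depend on $\gamma,m,K,\lambda$. Set $a_0=1$ and $a_j=(m+1-j)/(2m)$ for $1\le j\le m+1$. Define
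$$r_j^2=\varepsilon^{1-a_j},\qquad D=\frac{(1-\gamma)^2K^2\Lambda^2}{\pi\lambda^2},\qquad k_j=\Big\lfloor D\,\frac{a_j^4-a_{j+1}^4}{a_j^2}\Big\rfloor\quad(1\le j\le m),$$
with $r_0=1$. Write $\theta=(u_1,\dots,u_m,y)$, where $u_j\in\mathbb R^{k_j}$ and $y\in\mathbb R^{\lceil\Lambda^3\rceil}$. Thus $k_j\asymp\Lambda^2$ and $d=O(\Lambda^3)$.

**Lemma 3 (Flat Floor).** *For small $\varepsilon$ there is a smooth $\mathcal L_0$, supported in $\mathbb B(0,\Lambda^{-2})$, with*
$$|\Delta\mathcal L_0|\le(1-\gamma^2)K+o(1),\qquad\|\nabla^2\mathcal L_0\|=O(1).$$
*The function $\mathcal F_0=\mathcal L_0+\frac\lambda2\|\theta\|^2$ is nonnegative and vanishes on $\mathcal Z=\{y=0,\ \|u_j\|\le r_j\text{ for all }j\}$.*

*Proof.* *Stage 1: The quadratic forms.* Put $\omega_1=1/a_1$ and $\omega_j=1/a_j-1/a_{j-1}$ for $2\le j\le m$. Then
$$\sum_{j\le i}\omega_j=\frac1{a_i},\qquad\omega_j\le\frac{a_{j-1}-a_j}{a_j^2}.$$
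Let $B_j$ act on $x_j=(u_j,\dots,u_m,y)$. On $u_i$ it is the scalar $-\lambda\omega_ja_i$. On $y$ it is the positive scalar, of order $\Lambda^{-1}$, that makes $\operatorname{tr}B_j=0$.

Extending these matrices by zero, every $\lambda I+B_1+\dots+B_j$ is positive semidefinite. For $j=m$ this matrix vanishes on $\{y=0\}$. Since $\sum_{i\ge j}k_ia_i^2\le Da_j^4$,
$$\|B_j\|_F^2\le\lambda^2D(a_{j-1}-a_j)^2+O(\Lambda).$$
On its own variables, $B_j$ satisfies $\|B_j\|=O(1)$, $\|B_j\|_F\asymp\Lambda$ and $\|B_j^{-1}\|=O(\Lambda)$.

Apply Lemma 2 with inner radius $2r_j$ and outer radius $r_{j-1}\Lambda^{-2}$, so that $b=(a_{j-1}-a_j)\Lambda-O(\log\Lambda)$. We obtain $w_j=\frac12\zeta_j\,x_j^\top B_jx_j$ with
$$|\Delta w_j|\le(1-\gamma^2)K+o(1),\qquad\|\nabla^2w_j\|=O(1).$$

*Stage 2: Nesting.* Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define
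$$\chi_j=\prod_{i<j}\chi(\|u_i\|^2/r_i^2),\qquad\mathcal L_0=\sum_{j=1}^m\chi_jw_j.$$
Suppose $\chi_j\ne0$ and $x_j\in\operatorname{supp}\zeta_j$. Since $r_{l+1}/r_l\to0$, every $i<j$ satisfies
$$\|x_i\|^2\le2\sum_{l=i}^{j-1}r_l^2+r_{j-1}^2\Lambda^{-4}<4r_i^2.\tag{6}$$
At such a point $\zeta_i=1$ and $\Delta w_i=0$. Hence at most one term $\chi_j\Delta w_j$ is nonzero at any point.

The factors $\chi_j$ and $w_j$ depend on disjoint variables, so $\Delta(\chi_jw_j)=\chi_j\Delta w_j+w_j\Delta\chi_j$. With $r=r_{j-1}$, we have
$$|w_j|=O(r^2\Lambda^{-4}),\quad\|\nabla w_j\|=O(r\Lambda^{-2}),$$
$$\|\nabla\chi_j\|=O(r^{-1}),\quad\|\nabla^2\chi_j\|=O(r^{-2}),\quad|\Delta\chi_j|=O(\Lambda^2r^{-2}).$$
Both derivative bounds for $\mathcal L_0$ follow.

*Stage 3: Positivity.* By (6), the functions $\xi_j=\chi_j\zeta_j$ satisfy $1\ge\xi_1\ge\dots\ge\xi_m\ge0$. This gives the support claim. It also shows that the matrix in
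$$\mathcal F_0(\theta)=\tfrac12\theta^\top\Big(\lambda I+\sum_j\xi_j(\theta)B_j\Big)\theta$$
is a convex combination of the matrices $\lambda I+B_1+\dots+B_j$, $0\le j\le m$. So $\mathcal F_0\ge0$. On $\mathcal Z$ every $\xi_j$ equals $1$, and $\mathcal F_0=0$. ∎

**Theorem 1 (Quasi-Polynomial Lower Bound).** *For all $G,K,\lambda>0$ and every $c<K^2/(12\pi\lambda^2)$, we have $Q(\varepsilon)\ge e^{c\Lambda^3}$ for all small $\varepsilon$. This holds even if queries return all derivatives, $d=O(\Lambda^3)$, and $\|\nabla^2\mathcal L\|$ is bounded independently of $\varepsilon$.*

*Proof.* Put $\varrho=\Lambda^2\sqrt\varepsilon$. By volume comparison in each factor, $\mathcal Z$ contains $3\varrho$-separated points $\theta_1,\dots,\theta_N$ with $N\ge\prod_j(r_j/3\varrho)^{k_j}$. Thus
$$\log N\ge\frac{\Lambda D}2\sum_{j=1}^m\frac{a_j^4-a_{j+1}^4}{a_j}-O(\Lambda^2\log\Lambda).$$
As $m\to\infty$, the sum tends to $\int_0^{1/2}4a^2da=1/6$. For small $\gamma$ and large $m$, we therefore have $\log N\ge c'\Lambda^3$ with $c'>c$.

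Define
$$\mathcal L_i=1+\mathcal L_0-2\varepsilon\,\chi(2\|\theta-\theta_i\|^2/\varrho^2).$$
The last term has Hessian $O(\Lambda^{-4})$ and Laplacian $O(\Lambda^{-1})$. Since $\mathcal L_i-1$ has bounded Hessian and support of diameter $o(1)$, its values and gradient are $o(1)$. Hence $\mathcal L_i$ is admissible.

The regularized loss equals $1-2\varepsilon$ at $\theta_i$ and is at least $1$ outside $\mathbb B(\theta_i,\varrho)$. Every $\varepsilon$-minimizer therefore lies in that ball.

Run a deterministic $Q$-query algorithm on $1+\mathcal L_0$. Its queries and output meet at most $Q+1$ of these disjoint balls. For every other $i$, it behaves identically on $\mathcal L_i$ and fails. Averaging over $i$ and the random seed gives $(Q+1)/N\ge2/3$. ∎

In particular, (1) and a Lipschitz gradient cannot give a query bound polynomial in $d$ and $1/\varepsilon$. By Markov's inequality, the same applies to guarantees in expectation such as [4, Theorem 2].

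## IV. Optimization Consequences

We now show that no harder example exists. Fix $\gamma\in(0,1/4)$ and $b\ge1$, and put
$$\delta=\min\Big\{1,\frac{\gamma\lambda e^{-b}}{160K}\Big\},\qquad\rho_j=\frac{Ge^{-jb/2}}{\min\{\lambda,K\}},\qquad t_j=\delta\rho_j^2.$$
Implied constants may depend on $\gamma,b,G,K,\lambda$, but never on $d$. For symmetric $H$, let $k(H)$ count the eigenvalues that are at most $-(1-\gamma)\lambda$.

### A. Searching One Ball

**Lemma 4 (Local Reconstruction).** *Let $c\in\mathbb R^d$, $\rho\le\rho_0$, $t=\delta\rho^2$ and $0<p<1/2$. With $O(t^{-4}\log(1/p))$ queries one can construct $\widehat{\mathcal F}$ such that, with probability at least $1-p$, $|\widehat{\mathcal F}-\mathcal F|\le Kt$ throughout $\mathbb B(c,\rho)$.*

*Proof.* By Lemma 1(a), it suffices to approximate $P_t\mathcal L$ within $Kt/2$. Draw $n$ independent copies of $X=\nabla\mathcal L(c+\sqrt tZ)$ and let $E$ be their span. Their empirical second-moment matrix has mean squared Frobenius error at most $G^4/n$. So, with probability at least $8/9$, every unit vector $v\perp E$ has $\mathbb E\langle v,X\rangle^2\le3G^2/\sqrt n$. By (2),
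$$|\partial_vP_t\mathcal L|^2\le3e^{1/\delta}G^2/\sqrt n\quad\text{on }\mathbb B(c,\rho).$$
For a suitable $n=O(t^{-2})$, projection onto $c+E$ therefore changes $P_t\mathcal L$ by at most $Kt/6$.

Take a $Kt/(6G)$-net of $\mathbb B(c,\rho)\cap(c+E)$, of log-cardinality $O(t^{-3})$. For a net point $x=c+\sqrt tu$, the variable
$$\big(\mathcal L(c+\sqrt tZ)-\mathcal L(c)\big)e^{\langle u,Z\rangle-\|u\|^2/2}$$
has mean $P_t\mathcal L(x)-\mathcal L(c)$. By a change of measure and the Gaussian Poincaré inequality, its second moment is at most $e^{1/\delta}(G^2t+(2G\rho+Kt/2)^2)=O(t)$.

One fresh sample serves all net points. The median of $O(t^{-3})$ means, each of $O(t^{-1})$ values, has error at most $Kt/6$ at every net point with probability at least $8/9$. Extend these estimates by projecting and taking the nearest net point. Since $P_t\mathcal L$ is $G$-Lipschitz, the total error is at most $Kt/2$. A pointwise median of $O(\log(1/p))$ repetitions gives the stated confidence. ∎

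**Lemma 5 (Few Near-Minimizers).** *Let $t=\delta\rho^2$ and $H=H_{\rho^2}(c)$. Suppose $S\subset\mathbb B(c,\rho)$ is $e^{-b/2}\rho$-separated and $\mathcal F\le\min_{\mathbb B(c,\rho)}\mathcal F+4Kt$ on $S$. Then*
$$\log|S|\le\frac b2k(H)+\frac{128}{\gamma\lambda^2}\|H\|_F^2+O(1).$$

*Proof.* *Stage 1: A common Hessian bound.* Put $U(x)=H_{t/2}(x)-H$ and $\Sigma=e^{2/\delta}P_{t/2}(U^2)(c)$. Lemma 1(b) and the Gaussian Poincaré inequality, applied entrywise, give
$$\operatorname{tr}\Sigma\le e^{2/\delta}K^2\big(9+\log^2(1/\delta)\big)=O(1).$$
Since $H_t-H=P_{t/2}U$, inequality (2) gives $\|(H_t(x)-H)v\|^2\le v^\top\Sigma v$ on the ball.

Let $H_-$ equal $-H$ on the eigenspaces counted by $k(H)$ and zero on their complement. Set $N=H_-+\Sigma/(2\gamma\lambda)$ and $\mathcal F_t=P_t\mathcal L+\frac\lambda2\|\cdot\|^2$. Since $\lambda I+H\succeq\gamma\lambda I-H_-$, Young's inequality yields
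$$\nabla^2\mathcal F_t\succeq\tfrac{\gamma\lambda}2I-N\quad\text{on }\mathbb B(c,\rho).$$

*Stage 2: Separation.* For distinct $x,x'\in S$ and $v=x-x'$, Lemma 1(a) gives
$$\tfrac14\big(\tfrac{\gamma\lambda}2\|v\|^2-v^\top Nv\big)\le\mathcal F_t(x)+\mathcal F_t(x')-2\mathcal F_t\big(\tfrac{x+x'}2\big)\le10Kt.$$
By the choice of $\delta$, the matrix $A=4e^bN/(\gamma\lambda)$ satisfies $v^\top Av\ge\rho^2$.

*Stage 3: Packing.* Rescale to the unit ball and project onto the eigenspaces of $A$ with eigenvalues $\alpha_i>1/8$. The discarded directions contribute at most $1/2$ to $v^\top Av$. Hence the ellipsoids $\{v^\top Av<1/8\}$ about the projected points are disjoint, and they lie in the ball of radius $2$. Comparing volumes,
$$|S|\le\prod_{\alpha_i>1/8}\sqrt{32\alpha_i}\le\det(I+32A)^{1/2}.$$
For $X,Y\succeq0$ we have $\log\det(I+X+Y)\le\log\det(I+X)+\operatorname{tr}Y$. So $\Sigma$ contributes $O(1)$ to $\log|S|$. Each nonzero eigenvalue $\nu$ of $H_-$ is at least $\lambda/2$ and contributes
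$$\frac12\log\Big(1+\frac{128e^b\nu}{\gamma\lambda}\Big)\le\frac b2+\frac{128\nu^2}{\gamma\lambda^2}.$$
Summing proves the lemma. ∎

### B. Combining the Scales

**Lemma 6 (Eigenvalue Budget).** *Suppose $\|c_{j+1}-c_j\|\le\rho_j$. Put $H^{(j)}=H_{\rho_j^2}(c_j)$ and $V=K(b/\sqrt\pi+3)$. Then $\|H^{(j)}\|_F\le K(1+jb)$ and*
$$\sum_{j=0}^{J-1}k(H^{(j)})\le\frac{V^2J^3}{6(1-2\gamma)^2\lambda^2}+O(J^2).$$

*Proof.* The first bound follows from Lemma 1(a),(b) at $c_j$, since $G/\rho_0\le K$.

Set $H^{(-1)}=0$. By Lemma 1, each increment $H^{(j)}-H^{(j-1)}$ is a matrix of Frobenius norm at most $V$ plus one of nuclear norm $O(1)$. By eigenvalue perturbation, the increment of the ordered eigenvalue vector is $\alpha_j+\beta_j$, where $\|\alpha_j\|_2\le V$ and $\|\beta_j\|_1=O(1)$.

Only $O(J)$ indices $i$ have $\sum_j|\beta_{j,i}|>\gamma\lambda$, and together they contribute $O(J^2)$. Consider any other index that is ever counted, first at time $n_i$. It contributes at most $J-n_i$, and
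$$\sum_{j\le n_i}|\alpha_{j,i}|\ge(1-2\gamma)\lambda.$$
The nonincreasing weight $W(x)=\min\{(J+1)/2,\,J+1-x\}^2$ satisfies, for $n<J$,
$$\sum_{j=0}^n\frac1{W(j)}\le\int_0^{n+1}\frac{dx}{W(x)}\le\frac1{J-n},\qquad\sum_{j=0}^{J-1}W(j)=\frac{J^3}6+O(J^2).$$
Cauchy–Schwarz now gives $(1-2\gamma)^2\lambda^2(J-n_i)\le\sum_jW(j)\alpha_{j,i}^2$. Sum over $i$. ∎

**Theorem 2 (Exact Query Exponent).** *For all $G,K,\lambda>0$,*
$$\lim_{\varepsilon\to0}\frac{\log Q(\varepsilon)}{\log^3(1/\varepsilon)}=\frac{K^2}{12\pi\lambda^2}.$$

*Proof.* Theorem 1 is the lower bound. For the upper bound, let $J$ be the least integer with $3Kt_J\le\varepsilon$, so $J=\Lambda/b+O(1)$.

Grow a tree with root $0$. At a node $c$ of depth $j\le J$, apply Lemma 4 on $\mathbb B(c,\rho_j)$. If $j<J$, take as its children a maximal $\rho_{j+1}$-separated subset of
$$\Big\{x\in\mathbb B(c,\rho_j):\widehat{\mathcal F}(x)\le\inf_{\mathbb B(c,\rho_j)}\widehat{\mathcal F}+2Kt_j\Big\}.$$
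Return a point whose estimated value is within $Kt_J$ of the infimum over all balls of depth $J$.

Suppose the reconstructions are accurate. A global minimizer $\theta^*$ has $\|\theta^*\|\le G/\lambda\le\rho_0$. Whenever it lies in a node's ball, it belongs to the displayed set, and hence to a child's ball. The output therefore has error at most $3Kt_J\le\varepsilon$.

The children of each node satisfy the hypotheses of Lemma 5. The number of nodes at any depth is at most the largest product of branching numbers along a path. By Lemma 6, the tree has at most $N_*$ nodes, where
$$\log N_*=\frac{K^2\Lambda^3}{\lambda^2}\left[\frac{(\pi^{-1/2}+3/b)^2}{12(1-2\gamma)^2}+\frac{128}{\gamma b}\right]+O(\Lambda^2).$$
The same bound holds for any partial tree built from accurate reconstructions.

Use $p=1/(3N_*)$ in Lemma 4, and stop if the tree exceeds $N_*$ nodes. A union bound gives success probability at least $2/3$. The number of queries is $O(N_*\varepsilon^{-4}\Lambda^3)$. Let $\varepsilon\to0$, then $b\to\infty$, then $\gamma\to0$. ∎

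## V. Mixing Consequences

Slow mixing needs only one direction of negative curvature, so we need an operator-norm form of Lemma 1. Let $d\ge2$ and write $Z=\sqrt S\,\omega$, where $S\sim\chi_d^2$ is independent of the uniform unit vector $\omega$. Define
$$\kappa_d=\tfrac12\mathbb E|d\omega_1^2-1|.$$
Then $0<\kappa_d\le1$, $\kappa_2=1/\pi$, and $\kappa_d\to\sqrt{2/(\pi e)}$. In particular $\inf_{d\ge2}\kappa_d>0$.

**Lemma 7 (Drift in One Direction).** *For admissible $\mathcal L$, a unit vector $v$ and $0<t\le T$,*
$$\left|v^\top(H_t-H_T)(x)v+\frac12\int_t^T\mathbb E\big[(d\langle v,\omega\rangle^2-1)\Delta\mathcal L(x+\sqrt\tau Z)\big]\frac{d\tau}\tau\right|\le\frac{2K}d.$$
*Consequently,*
$$\|H_t\|\le2K+\kappa_dK\log_+\frac{G^2}{K^2t}.\tag{7}$$

*Proof.* By (4), the expression inside the absolute value equals $-\frac12\mathbb E[\langle v,\omega\rangle^2(S-d)\Phi_\omega(S)]$, where
$$\Phi_\omega(S)=\int_{tS}^{TS}\Delta\mathcal L(x+\sqrt\tau\,\omega)\frac{d\tau}\tau.$$
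Integration by parts in $S$ gives $\mathbb E_S[(S-d)\Phi_\omega]=2\mathbb E_S[S\Phi_\omega']$. Since $|S\Phi_\omega'|\le2K$ and $\mathbb E\langle v,\omega\rangle^2=1/d$, the first claim follows. For (7), take $T=\max\{t,G^2/K^2\}$ and use Lemma 1(a). ∎

**Theorem 3 (Sharp Mixing Threshold).** *Let $d\ge2$.*

*(i) For every admissible loss and every $a>0$ for which the denominator is positive,*
$$C_{\rm LS}\le\frac{e^a}{\lambda-2K-\kappa_dK\log_+(G^2/(Ka))}.$$

*(ii) Suppose $\lambda\ge4K$, and put $h=(G^2/K)e^{-\lambda/(\kappa_dK)}$. There are absolute constants $c,C>0$ such that*
$$\frac c\lambda e^{ch}\le\sup_{\mathcal L}C_{\rm P}\le\sup_{\mathcal L}C_{\rm LS}\le\frac1Ke^{Ch},$$
*where the suprema run over admissible losses on $\mathbb R^d$.*

*Proof.* Compare $\mathcal F$ with $P_{a/K}\mathcal L+\frac\lambda2\|\cdot\|^2$. Their difference has oscillation at most $a$, so (7) and the Bakry–Émery and Holley–Stroock criteria give (i). Taking $a=he^{3/\kappa_d}$ gives the upper bound in (ii).

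For the lower bound, rescale space so that $K=1$. This preserves $h$ and $\lambda C_{\rm P}$. If $h$ is bounded by an absolute constant, the loss $\mathcal L=0$ suffices. Assume that $h$ is large, and put $t=he^{-12/\kappa_d}$. Then $\kappa_d\log(G^2/t)=\lambda+12$.

*Stage 1: The loss.* Let $R=G\sqrt d/2$ and
$$f(x)=\phi(\|x\|)\tanh\big(M(dx_1^2/\|x\|^2-1)\big),$$
where $M>0$ and $\phi\in C_c^\infty((0,R))$ takes values in $[0,1]$. Let $u=\Gamma*f$, where $\Gamma$ is the fundamental solution of $\Delta$. Then $\Delta u=f$ and $u\to0$ at infinity. For $d=2$ the decay uses $\int f=0$.

Splitting the convolution at distance $R$ gives
$$\|\nabla u\|\le R\,\mathbb E|\omega_1|+R/d\le G.$$
Thus $u$ plus a constant is admissible. Writing $x=(x_1,y)$, the function $u$ depends only on $|x_1|$ and $\|y\|$.

As $M\to\infty$ and $\phi\uparrow1$, the integral term of Lemma 7 at $x=0$, $v=e_1$, $T=G^2$ tends to
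$$\kappa_d\int_t^{G^2}\mathbb P(\tau S<R^2)\frac{d\tau}\tau\ge\kappa_d\log\frac{G^2}t-4,$$
by Markov's inequality. Fix $M$ and $\phi$ so that the term is within $1$ of this limit. Then $\partial_1^2P_tu(0)\le-\lambda-5$. Taylor's formula, evenness and Lemma 1(a),(b) give
$$u(\sqrt te_1)-u(0)\le-\tfrac t2(\lambda+5)+\tfrac t2+t=-\tfrac{\lambda t}2-t.$$
For $X\sim\mathcal N(0,I/\lambda)$, shift the Gaussian by $\sqrt te_1$ and apply Jensen's inequality and Lemma 1(a). This yields
$$\mathbb Ee^{u(0)-u(X)}\ge e^{t-1/(2\lambda)}.\tag{8}$$

*Stage 2: The barrier.* Let $\mathcal D=x_2\partial_1-x_1\partial_2$. On the wedge $\{x_1,x_2>0\}$ we have $\Delta\mathcal Du=\mathcal Df\ge0$. The function $\mathcal Du=\Gamma*\mathcal Df$ vanishes on the boundary by symmetry. It tends to zero at infinity because $\int\mathcal Df=0$. The maximum principle gives $\mathcal Du\le0$ on the wedge.

Hence, on each sphere about the origin, $u$ is largest on the equator $x_1=0$. Since $u+\|x\|^2/(2d)$ is subharmonic, comparison with the spherical mean gives
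$$u(0,y)\ge u(0)-\|y\|^2/(2d).$$
Put $\ell^{-2}=2+\lambda+\log h$. By (7), $\|\nabla^2P_1u\|\le\ell^{-2}$. Evenness and Lemma 1(a) then give $u(x_1,y)\ge u(0,y)-3/2$ for $|x_1|\le\ell$. Together with (8),
$$\mu(|x_1|\le\ell)\le e^{-t+1/(2\lambda)+3/2}\Big(1-\frac1{\lambda d}\Big)^{-(d-1)/2}\le Ce^{-t}.$$

*Stage 3: The test function.* The odd function $\max\{-1,\min\{1,x_1/\ell\}\}$ has variance at least $1/2$ and Dirichlet energy at most $C\ell^{-2}e^{-t}$. Since $t\asymp h$ and $\ell^{-2}\le\lambda(2+\log h)$, we obtain $C_{\rm P}\ge c\lambda^{-1}e^{ch}$. ∎

To read off the threshold, let $G^2/K\to\infty$ and $\lambda=\alpha\kappa_dK\log(G^2/K)$ with $\alpha$ fixed.

- If $\alpha>1$, part (i) with $a=1$ gives $C_{\rm LS}=O(1/\lambda)$.
- If $0<\alpha<1$, part (ii) shows that the worst-case value of $\log(\lambda C_{\rm P})$ has order $(G^2/K)^{1-\alpha}$.

Fixing $\lambda\ge4K$ and letting $G\to\infty$ also shows that (1) implies no bound in terms of $\lambda$ and $d$ alone, even for $d=2$.

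## VI. Discussion

### A. Limitations

Our examples are admissible losses, and we do not realize them as Transformers. They limit every argument that uses only (1), including that of [4]. Conversely, we do not assert that Transformers satisfy (1) globally. The constants in the appendix of [4] involve the largest weight norm reached in training.

Theorem 2 counts queries, leaves computation unrestricted, and is asymptotic for fixed $G,K,\lambda$. Theorem 3(ii) assumes $\lambda\ge4K$, and its two prefactors differ by a factor of order $\lambda/K$.

### B. Open Challenges

It remains to decide whether the exponent in Theorem 2 is attainable in running time, up to a factor polynomial in $d$. A second question is which properties of attention, if any, exclude the nested flat directions of Lemma 3.

## VII. Conclusions

For losses with bounded gradient and bounded Laplacian, any positive weight decay makes the query complexity of global minimization dimension-free and quasi-polynomial, with exponent exactly $K^2/(12\pi\lambda^2)$. Mixing at the Gaussian rate is guaranteed above the threshold $\kappa_dK\log(G^2/K)$ and can fail badly below it. Stronger guarantees for Transformers must use more of the architecture than these two bounds.
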